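# Do AI Agents Need a Coordinator? The Price of Anarchy of Clarification Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent that lacks a requirement can search for it, do other work, or ask a human whom it shares with other agents. Wang, Liu, and Wang (2026) assign these decisions to a central controller. We ask how much is lost when each agent makes them for itself. In our game, an agent pays its own delay and fees, observes only its own task and the human's availability, and may put its question on hold. Availability is independent across periods. If questions can be withdrawn and the human answers the most urgent one first, every Nash equilibrium costs at most twice the centralized optimum, for all search parameters, workloads, and fees. If tasks are equally urgent and the human answers in order of arrival, the factor is $(3+\sqrt5)/2$ with withdrawal, and $4$ when neither the agents nor the controller may withdraw. All three constants are tight. Although withdrawal improves the worst case, there are portfolios in which allowing it takes first-come, first-served equilibria from nearly optimal to nearly twice the optimal cost.

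## 1 Introduction

People who run several AI agents often run them in separate threads. Each agent pursues its own task and decides when to send a question, and the person works through the questions by a simple habit, such as most urgent first or oldest first. No agent considers the delay that its question causes elsewhere.

Wang, Liu, and Wang (2026), henceforth WLW, model this setting with a controller that sees every task. They show that no task-local priority is optimal and recommend coordinating questions centrally. Their Pairwise Coordination Policy (PCP) is within a factor of two of the optimum when no search can succeed, and they leave open a constant guarantee when search is useful. They also recommend letting agents keep searching after they ask and withdraw questions that they resolve.

These recommendations raise a question: how much is the controller worth? We keep WLW's tasks and costs, let each agent minimize its own cost, and compute the *price of anarchy*, the worst ratio of an equilibrium's cost to the centralized optimum. Table 1 summarizes the answer.

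| Answering rule | With withdrawal | Without withdrawal |
|---|---|---|
| Most urgent first, arbitrary weights | exactly $2$ | between $2$ and $4$ |
| First-come, first-served, equal weights | exactly $(3+\sqrt5)/2$ | exactly $4$ |

*Table 1. Price of anarchy in the game of Section 3. In each column, the controller has the same withdrawal option as the agents.*

We first study a human who answers by urgency. Self-interested agents that cannot see one another then achieve the factor two in the full search model. PCP has no such guarantee: we give portfolios of $n$ tasks on which it loses a factor $\Omega(\sqrt n)$. We also determine exactly how far extra availability can substitute for the controller.

We then study a human who answers in order of arrival, so that agents race for position. Without withdrawal they race by skipping searches. With withdrawal they race by sending questions that they will probably cancel. The second race is milder in the worst case, but it can nearly double the cost of a portfolio in which the first is harmless.

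Section 2 discusses related work and Section 3 defines the game. Sections 4 and 5 analyze the two rules, and Section 6 concludes. Appendix A gives additional results, and Appendix B contains the proofs.

## 2 Literature Review

Our question connects shared human attention, scheduling games, and strategic queueing.

### 2.1 Shared human attention

The task model and its no-withdrawal variant are due to WLW. They show that withdrawal can make a single agent ask sooner. Under central control, this extra option cannot raise the optimal cost. Paliskara et al. (2026) study experimentally how performance deteriorates when agents of different users share resources. We give worst-case bounds when the shared resource is a person.

### 2.2 Scheduling games and rejection

The price of anarchy originates with Koutsoupias and Papadimitriou (1999). Comparing an equilibrium with an optimum that has fewer resources follows Roughgarden and Tardos (2002). For jobs that choose among unrelated machines, Cole et al. (2015) obtain the factor $4$ under the rule of Smith (1956) and $(3+\sqrt5)/2$ under proportional sharing. The latter constant also arises in weighted routing (Awerbuch et al. 2005), and we use a quadratic inequality of the same kind. Those games involve one choice per player, whereas our agents act repeatedly and learn.

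A search that surely succeeds resembles rejecting a job for a penalty (Engels et al. 2003). With equal weights, no independent work, and a human who is always available, our urgency game then essentially reduces to the greedy rule for the online problem of Epstein et al. (2002). We claim no novelty for that deterministic case.

Our first deviation, which imitates the optimum, is the usual smoothness argument (Roughgarden 2015). It yields the factor $4$. The smaller constants need a second deviation, in which an agent keeps its place in line and searches while it waits.

### 2.3 Strategic queueing

Naor (1969) shows that self-interested customers join a queue too often. Competition for position doubles the cost in the single-class fluid concert queueing game (Jain et al. 2011; see also Haviv and Ravner 2021). Our examples with precautionary questions use this idea, with submission fees in place of early arrival. Fackrell et al. (2021) show that permitting reneging can hurt every customer in a feedback queue. We obtain a paradox of this type for clarification requests and bound its size.

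## 3 Model

### 3.1 Tasks and costs

There are $n$ tasks, each with its own agent, indexed so that their delay weights satisfy $w_1\ge\dots\ge w_n>0$. Task $i$ is complete once its $b_i$ units of independent work are done and its missing requirement is resolved. In each period, the agent does one unit of work, searches once, or waits.

The requirement is recoverable with probability $p_i<1$. If it is, each search finds it independently with probability $\alpha_i>0$. Let $\sigma_i\in\{1,2,\dots,\infty\}$ be the number of searches needed. The $\sigma_i$ are independent across tasks.

An agent may submit its question once, at the start of a period. The human is then available with probability $a\in(0,1]$, independently of everything else, and can answer one question if available. Agents act next, and outcomes take effect at the end of the period. An answer resolves the requirement. So does a successful search, which also withdraws any pending question. In the *no-withdrawal* variant, an agent cannot search once it has submitted.

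If task $i$ completes in period $C_i$ after $S_i$ searches, it costs

$$K_i=w_iC_i+c_iS_i+\kappa_i\mathbf 1\{i\text{ submits}\}+\eta\,\mathbf 1\{i\text{ is answered}\},$$

where $c_i>0$ and $\kappa_i,\eta\ge0$. Let $V^*=V^*(a)$ be the infimum of $\mathbb E\sum_iK_i$ over the nonanticipative policies of a controller that observes all tasks and makes all decisions. Let $V^{\rm nw}$ be the corresponding value without withdrawal.

### 3.2 The asking game

We now let agent $i$ minimize $\mathbb EK_i$. The parameters are common knowledge. During play, an agent observes the human's availability, its own search outcomes, and whether its own question is being answered. It may randomize using an independent private seed.

At the start of each period, an agent with a submitted question leaves it *open* or puts it *on hold*. This corresponds to the controller's option in WLW to decline service. An available human answers the first open question according to one of two rules.

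- **Urgency:** the smallest index comes first.
- **First-come, first-served (FCFS):** the earliest submission comes first, with ties broken by index.

*Equilibrium* means Nash equilibrium. We write $J$ for its expected total cost and $T_i$ for the period in which agent $i$ is answered, with $T_i=\infty$ if it never is. The cost $J$ is finite, because each agent could ask at once and be answered within $n$ available periods.

### 3.3 Structural properties

Fix an equilibrium at availability $a$. We compare it with a central policy $\pi$ that has finite cost $V$ at some availability $a_0\le a$. If the game forbids withdrawal, so does $\pi$. We may assume that $\pi$ never searches a task while answering it.

*Mark* each available period independently with probability $a_0/a$. Let $\nu(t)$ count the marked periods among $1,\dots,t$. Agent $i$'s *shadow run* executes $\pi$ with the human available in the marked periods. It uses the true $\sigma_i$ and fresh independent draws for the other tasks and for any randomization in $\pi$.

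Let $C_i^*$, $S_i^*$, and $K_i^*$ refer to task $i$ in its own shadow run, and let $R_i\le\infty$ be its answer period there. Each shadow run has the law of a run of $\pi$, so $\sum_i\mathbb EK_i^*=V$.

Agent $i$ can *imitate* its shadow run. It submits, searches, and works as in that run, keeps its question on hold before $R_i$, and leaves it open from $R_i$ onward. Let $B_i$ count the available periods in which its open question is passed over, while the others follow their equilibrium strategies.

**Lemma 1 (Imitation).** *Under either rule, with or without withdrawal,*

$$J\le V+\frac1a\sum_iw_i\,\mathbb EB_i. \tag{1}$$

Call agent $i$'s equilibrium answer *avoidable* if $T_i<\infty$ and $R_i=\infty$. We write $\mathbb E[X;A]$ for the expectation of $X$ restricted to the event $A$.

**Lemma 2 (Avoidable answers).** *Under either rule, with withdrawal,*

$$\sum_iw_i\,\mathbb E[\nu(T_i);\,T_i<\infty,\ R_i=\infty]+\sum_iw_i\,\mathbb E[\nu(R_i);\,R_i<\infty]\le a_0V. \tag{2}$$

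Lemma 2 shows that the cost of $\pi$ covers both the wait for its own answers and the wait for all avoidable answers. An agent that can withdraw is free to try $\pi$'s searches in its idle time. If it prefers a long wait, those searches must be slow or expensive, and $\pi$ pays for them.

## 4 How much is lost when the human answers by urgency?

**Theorem 1 (Urgency rule).** *With withdrawal and the urgency rule, an equilibrium exists. For all $0<a_0\le a\le1$, every equilibrium at availability $a$ satisfies*

$$J\le\Bigl(1+\frac{a_0}{a}\Bigr)V^*(a_0). \tag{3}$$

*For each pair $(a_0,a)$, the factor is best possible, even with equal weights. In particular, the price of anarchy is exactly $2$ at every availability.*

For intuition, take $a_0=a$ and suppose an imitating agent finds the human busy with a more urgent agent $j$. If $\pi$ also answers $j$, then $\pi$ itself makes one of the two wait for the other. Otherwise, $j$'s answer is avoidable. An answer in the $k$th available period can obstruct at most $k$ of $\pi$'s answers, and Lemma 2 charges $\pi$ for a wait of that length. Thus $V$ pays for all of the obstruction.

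The theorem also prices coordination in units of attention. With a human who is twice as available, selfish agents cost at most $1.5$ times the original optimum. No finite increase in availability matches the controller on every portfolio.

The tight examples have equal weights, so no other fixed ranking based only on weights improves the factor two. The upper bound uses nothing about the $\sigma_i$ except independence. It also holds if agents observe the histories of the agents ranked above them, since a deviation cannot change those histories.

## 5 How much is lost when the human answers in order of arrival?

### 5.1 Performance guarantees

FCFS ignores urgency, and with unequal weights its price of anarchy is unbounded (Proposition A.2). We therefore take equal weights, which isolates the cost of competing for position. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=(3+\sqrt5)/2$.

**Theorem 2 (Order of arrival).** *Under FCFS with equal weights, every equilibrium satisfies*

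1. *$J\le\varphi^2V^*$ with withdrawal;*
2. *$J\le4V^{\rm nw}$ without withdrawal.*

*Both factors are best possible, already for $a=1$. The inequality in part 2 also holds under the urgency rule with arbitrary weights.*

With equal weights, the urgency rule is just an arbitrary fixed order. When questions can be withdrawn, such an order therefore has a strictly better guarantee than FCFS. The reason is that an agent cannot improve a fixed rank by asking early.

### 5.2 When withdrawal raises cost

Withdrawal lowers the worst-case factor of FCFS from $4$ to about $2.618$. On a given portfolio, it can have the opposite effect.

**Theorem 3 (Withdrawal paradox).** *For every $\varepsilon>0$, there is an equal-weight portfolio in which both FCFS games have equilibria, and*

1. *every equilibrium without withdrawal costs at most $(1+\varepsilon)V^*$;*
2. *every equilibrium with withdrawal costs at least $(2-\varepsilon)V^*$.*

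In this portfolio, the agents have cheap searches that rarely fail. Without withdrawal, almost all of them search first, and the human hears mostly from those who need help. With withdrawal, almost all of them send a question at once to hold a place, and most later cancel it. The interruptions cost about as much as the whole queue.

The harm is limited. Equilibria without withdrawal cost at least $V^*$, so by Theorem 2, allowing withdrawal multiplies the cost of an equal-weight FCFS portfolio by at most $\varphi^2$.

## 6 Conclusion

In our game, a controller can save at most half of the total cost if agents pay for their questions, may withdraw them, and are answered by urgency. Withdrawal and the answering order should be chosen together, because an order that rewards early questions turns withdrawal into a way of reserving a place.

Several limitations suggest further work. First, we do not show that equilibria can be computed efficiently, and we do not treat agents that can observe and punish one another. Second, independence of availability matters. Suppose the human is available in period 1, remains available with probability $1/2$, and returns from an absence with probability $\gamma$ per period. Take two unit-weight tasks with $b_i=\kappa_i=\eta=0$, $\alpha_i=c_i=1$, $p_1=1-\gamma$, and $p_2=0$. Agent 1 takes the first answer, so the equilibrium costs $3+1/(2\gamma)$, whereas the optimum is at most $5$. Finally, the exact price of anarchy of the urgency rule without withdrawal remains open.

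## Appendix A: Additional Results

Let $V_i$ and $V_{ij}$ be the optimal remaining costs of one task and of two tasks sharing the human. PCP estimates the remaining cost of a portfolio by

$$\widehat V=\sum_iV_i+\sum_{i<j}(V_{ij}-V_i-V_j).$$

In each period, it minimizes the immediate cost plus the expected value of $\widehat V$ at the next state.

**Proposition A.1.** *There are portfolios with arbitrarily large $n$ on which PCP, with exact minimization and any tie rule, costs $\Omega(\sqrt n)\,V^*$.*

By Theorem 1, every equilibrium of the urgency rule with withdrawal outperforms PCP on these portfolios by a factor $\Omega(\sqrt n)$.

**Proposition A.2.** *With unequal weights, FCFS has price of anarchy $\Omega(\sqrt n)$, with or without withdrawal.*

## Appendix B: Proofs

**Conventions.** Let $\omega$ be the entire sequence of availabilities and marks. A deviating agent generates the marks privately. No other agent's play depends on them, so we may use the same marks to analyze every deviation.

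Consider the filtration that reveals all seeds and all true and simulated search outcomes at time zero, and reveals $\omega$ period by period. All completion and answer periods are stopping times. For a stopping time $\tau$, the event $\{\tau\ge t\}$ is determined before period $t$, which gives Wald's identity

$$\mathbb E\,\nu(\tau)=a_0\,\mathbb E\,\tau. \tag{B.1}$$

In the *system without $i$*, agent $i$ never submits and the others keep their strategies. Whatever $i$ does, the others behave as in this system until $i$ is answered. Consequently, under either rule, submitting earlier and staying open never delays $i$'s answer.

Write $y_i=\Pr(R_i<\infty\mid\omega)$ and $w_{n+1}=0$. Given $\omega$, the variables $R_1,\dots,R_n$ are independent, and $R_i$ is independent of the system without $i$.

### B.1 Proof of Lemma 1

An imitating agent performs the searches of its shadow run, so it has the information needed to simulate that run. It pays the same fees and does its work in the same periods. If $R_i=\infty$, its cost is $K_i^*$. Otherwise, it is answered in some period $T'\ge R_i$ and completes by $C_i^*+T'-R_i$.

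Periods $R_i$ and $T'$ are both available, so $B_i$ equals the number of available periods in $(R_i,T']$. The event $\{R_i<t\le T'\}$ is determined before period $t$. Hence $\mathbb EB_i=a\,\mathbb E[T'-R_i;\,R_i<\infty]$. The equilibrium condition gives $\mathbb EK_i\le\mathbb EK_i^*+w_i\mathbb EB_i/a$, and summing proves (1). ∎

### B.2 Proof of Lemma 2

Fix an agent and drop its index. Let $s(t)$ be the number of searches that its equilibrium strategy makes through period $t$. Let $s^*(t)$ be the number that its shadow run would make through period $t$ if all of them failed. The agent can compute $s^*(t)$ in period $t$ without searching.

*The deviation.* Until its requirement is resolved, the agent replays its equilibrium strategy and submits, opens, and holds exactly as the replay does. In period $t$, it takes the first applicable action:

1. If it is unresolved and has made fewer than $s(t)$ searches, it searches.
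2. If work remains, it works.
3. If it is unresolved and has made fewer than $s^*(t)$ searches, it searches.
4. Otherwise, it waits.

By step 1, an unresolved agent has made every search of the replay, so the replay is feasible. The agent is answered in period $T$ unless a search resolves it earlier. Its submission and answer fees therefore do not increase. It makes at most $\max\{S,S^*\}\le S+S^*$ searches. Let $C'$ be its completion period.

*First claim: $C'\le C$.* The requirement is resolved no later than in equilibrium. While work remains, step 3 is never used, so the agent searches only when the replay does and works in all other periods. Its work therefore also finishes no later.

*Second claim: $C'\le C^*$ if $R=\infty$.* In this case, the shadow run resolves the task by search, so $C^*\ge\sigma+b$ and $s^*(C^*)\ge\sigma$. Suppose the deviating agent is incomplete after period $C^*$. It needs at most $\sigma+b$ actions, so it has waited in some period. Let $t\le C^*$ be the last such period.

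In period $t$, its work was finished, it was unresolved, and it had made at least $s^*(t)$ searches. It searched in every later period through $C^*$. It has therefore made at least $s^*(t)+C^*-t\ge s^*(C^*)\ge\sigma$ searches, a contradiction.

*Conclusion.* The deviation is not profitable, so $w\,\mathbb E[C-C']\le c\,\mathbb ES^*$. Since $T\le C$ whenever $T<\infty$, the two claims give the pathwise bound

$$\nu(T)\mathbf 1\{T<\infty,\,R=\infty\}\le\nu(C)-\nu(C')+\nu(C^*)\mathbf 1\{R=\infty\}.$$

Also, $\nu(R)\le\nu(C^*)$ when $R<\infty$. By (B.1), this agent's two terms in (2) sum to at most

$$a_0w\,\mathbb E[C-C']+a_0w\,\mathbb EC^*\le a_0\bigl(c\,\mathbb ES^*+w\,\mathbb EC^*\bigr)\le a_0\,\mathbb EK^*.$$

Summing over agents proves (2). ∎

### B.3 Proof of Theorem 1

*Existence.* Agent $i$'s cost does not depend on agents $j>i$. Its pure strategies form a compact product of finite sets. Its expected cost is lower semicontinuous on this set, being the supremum of its finite-horizon costs. Best replies therefore exist, and choosing them in index order gives an equilibrium.

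*Upper bound.* An imitating agent $i$ is passed over only for agents $j<i$, whose answer periods remain $T_j$. Thus $B_i\le\sum_{j<i}\mathbf 1\{R_i\le T_j<\infty\}$.

Let $F_i(t)=\Pr(R_i\le t\mid\omega)$. Given $\omega$, the variable $R_i$ is independent of $(T_j)_{j<i}$, so

$$\sum_iw_i\mathbb EB_i\le\sum_j\mathbb E\Bigl[\sum_{i>j}w_iF_i(T_j);\ T_j<\infty\Bigr].$$

A run of $\pi$ gives at most $\nu(t)$ answers by period $t$, so $\sum_iF_i(t)\le\nu(t)$. The inner sum is therefore at most $w_j\nu(T_j)$. It is also at most $\sum_{i>j}w_iy_i$. Using the first bound when $R_j=\infty$ and the second when $R_j<\infty$ gives

$$\sum_iw_i\mathbb EB_i\le\sum_jw_j\mathbb E[\nu(T_j);\,T_j<\infty,\ R_j=\infty]+\mathbb E\sum_{j<i}w_iy_iy_j. \tag{B.2}$$

Suppose a run of $\pi$ answers $m$ of the first $k$ tasks. The values of $\nu$ at these answers are distinct positive integers, so they sum to at least $m^2/2$. By Jensen's inequality,

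$$\sum_{i\le k}\mathbb E\bigl[\nu(R_i)\mathbf 1\{R_i<\infty\}\mid\omega\bigr]\ge\frac12\Bigl(\sum_{i\le k}y_i\Bigr)^2\ge\sum_{j<i\le k}y_iy_j.$$

Multiply by $w_k-w_{k+1}\ge0$, sum over $k$, and take expectations. This bounds the last term of (B.2) by the second sum in (2). Hence $\sum_iw_i\mathbb EB_i\le a_0V$. Applying Lemma 1 and taking the infimum over $\pi$ proves (3).

*Tightness.* Let $n=Z+Y$, $w_i=\alpha_i=1$, $b_i=\kappa_i=\eta=0$, and $c_i=i/a$. The first $Z$ agents, which we call *reluctant*, have $p_i=1-n^{-2}$. The other $Y$ have $p_i=0$.

Suppose all agents submit at once, stay open, and never search. Agent $i$ is answered in the $i$th available period $G_i$, and no deviation obtains an earlier answer. A first search in a period $\tau<G_i$ brings its cost to at least $\tau+i/a$, which is at least the conditional mean of $G_i$. The profile is therefore an equilibrium, with $J=n(n+1)/(2a)$.

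A controller with availability $a_0$ can let the reluctant agents search in period 1, answer the other $Y$ agents, and then answer any whose search failed. This costs $Z^2/(2a)+Y^2/(2a_0)+O(n)$. As $n\to\infty$ with $Z/Y\to a/a_0$, the ratio tends to $1+a_0/a$. The example does not use withdrawal, so it also gives the lower bound $2$ in the last column of Table 1. ∎

### B.4 Proof of Theorem 2: upper bounds

Set $a_0=a$. Take one further run of $\pi$ on $\omega$, with fresh search outcomes for all tasks, and let $R_i'$ be its answer periods.

**Lemma B.1.** *Let $k=n$ under FCFS, or let $k\le n$ under the urgency rule. Among the first $k$ tasks, suppose $N$ are answered in equilibrium and $m$ in the further run. With $\ell=\min\{m,N\}$,*

$$\sum_{i\le k}\mathbb EB_i\le\mathbb E\Bigl[\ell N-\frac{\ell(\ell-1)}2\Bigr].$$

*Proof.* Agents beyond $k$ do not affect the first $k$, so we discard them. Let $\mathcal B$ be the set of periods with an answer in equilibrium, and let $\mathcal B_{-i}$ be this set in the system without $i$.

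We first show that $\mathcal B_{-i}\subseteq\mathcal B$. Suppose inductively that every $j\ne i$ answered before period $t$ in the full system has also been answered before $t$ in the system without $i$. An agent unanswered in both has seen the same history in both. Thus every question open at $t$ in the system without $i$ is open in the full system, with the same submission period.

If $j\ne i$ is answered at $t$ in the full system and is still unanswered in the other, its question is open and first there as well. This completes the induction. The inclusion of open questions gives $\mathcal B_{-i}\subseteq\mathcal B$.

For a set $\mathcal S$ of periods, let $g(\mathcal S,t)=|\{u\in\mathcal S:u\ge t\}|$ if $t\in\mathcal S$, and $g(\mathcal S,t)=0$ otherwise. This function is nondecreasing in $\mathcal S$. An imitating agent is passed over only in periods of $\mathcal B_{-i}$, and not at all if $R_i\notin\mathcal B_{-i}$. By conditional independence,

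$$\mathbb EB_i\le\mathbb E\,g(\mathcal B_{-i},R_i)=\mathbb E\,g(\mathcal B_{-i},R_i')\le\mathbb E\,g(\mathcal B,R_i').$$

The finite $R_i'$ are distinct, so $\sum_{i\le k}g(\mathcal B,R_i')\le N+(N-1)+\dots+(N-\ell+1)$. ∎

*With withdrawal.* Scale costs so that $w_i=1$, and take $k=n$. Let $D$ be the number of avoidable answers and let $M=|\{i:R_i<\infty\}|$, so that $N\le D+M$. Answers in one run occupy distinct available periods, and $R_i'$ has the same conditional law as $R_i$. Lemma 2 therefore gives

$$\mathbb E\Bigl[\frac{D(D+1)}2+\frac{m(m+1)}2\Bigr]\le aV. \tag{B.3}$$

Since $(M-\ell)(M-\ell+1)\ge0$ for integers,

$$\ell N-\frac{\ell(\ell-1)}2\le mD+\frac{M(M+1)}2.$$

Given $\omega$, the variable $M$ is a sum of independent indicators with mean $\sum_iy_i=\mathbb E[m\mid\omega]$. Hence

$$\mathbb E\,\frac{M(M+1)}2=\mathbb E\Bigl[\sum_iy_i+\sum_{j<i}y_iy_j\Bigr]\le\mathbb E\Bigl[m+\frac{m^2}2\Bigr].$$

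We also have

$$mD\le\varphi\,\frac{D(D+1)}2+\frac{m^2}{2\varphi}-\frac m4.$$

This is immediate for $m=0$. For $m\ge1$, it follows from $m(D+\tfrac12)\le\tfrac\varphi2(D+\tfrac12)^2+\tfrac{m^2}{2\varphi}$ and $\varphi/8\le m/4$.

Combine these bounds with Lemma B.1. Using $1+1/\varphi=\varphi$, $3/4\le\varphi/2$, and (B.3), we obtain

$$\sum_i\mathbb EB_i\le\mathbb E\Bigl[\varphi\frac{D(D+1)}2+\varphi\frac{m^2}2+\frac{3m}4\Bigr]\le\varphi aV.$$

Lemma 1 gives $J\le(1+\varphi)V=\varphi^2V$.

*Without withdrawal.* Since $\ell N\le N^2/4+\ell^2$, Lemma B.1 gives

$$\sum_{i\le k}\mathbb EB_i\le\mathbb E\Bigl[\frac{N^2}4+\frac{m(m+1)}2\Bigr]\le a\sum_{i\le k}\Bigl(\frac12\mathbb EC_i+\mathbb EC_i^*\Bigr).$$

The second inequality uses (B.1) and the fact that answers occupy distinct available periods. Multiply by $w_k-w_{k+1}$ and sum over $k$. With equal weights, only $k=n$ contributes, so the argument covers FCFS as well as the urgency rule. We obtain $\sum_iw_i\mathbb EB_i\le a(J/2+V)$, and Lemma 1 gives $J\le4V$.

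In both cases, taking the infimum over $\pi$ completes the proof. ∎

### B.5 Proof of Theorem 2: tightness

Throughout, $a=w_i=\alpha_i=1$ and $b_i=\eta=0$. If $X$ is a sum of independent indicators with mean $\mu$, then $\mathbb E[X(X+1)/2]\le\mu^2/2+\mu$.

*With withdrawal.* Fix $\delta\in(0,1/4]$. Take $Z\ge1$ reluctant agents as in Appendix B.3, followed by $H$ *hopeful* agents. The $h$th hopeful agent has

$$p=1-\delta,\qquad c=\tfrac14,\qquad\kappa_h=\delta^2(H-h).$$

Put $n=Z+H$ and $Y=\delta H$. Let every agent submit in period 1 and stay open, and let the hopeful agents also search in period 1.

Reluctant agent $i$ pays $i$. It cannot be answered sooner, and a search costs $i$, so it has no profitable deviation.

Hopeful agent $h$ needs the human with probability $\delta$. If it submits in period 1, its expected cost is at least

$$\kappa_h+\delta\bigl(Z+1+\delta(h-1)\bigr)+(1-\delta)+\tfrac14. \tag{B.4}$$

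The last term appears because the agent either pays for a search in period 1 or needs a second period when its requirement is recoverable. The proposed strategy attains (B.4).

If the agent does not submit in period 1, every other question precedes its own. The same lower bound then holds with $\delta\kappa_h$ in place of $\kappa_h$ and $H-1$ in place of $h-1$. This raises it by $\delta^2(H-h)-(1-\delta)\kappa_h=\delta\kappa_h\ge0$. The profile is therefore an equilibrium, and

$$J=\frac{Z^2}2+YZ+Y^2+O(n).$$

A controller can let everyone search in period 1 and submit only after a failure. Hence

$$V^*\le\frac{Z^2}2+(1+\delta)\frac{Y^2}2+O(n). \tag{B.5}$$

Let $n\to\infty$ with $Y/Z\to\varphi$, and then let $\delta\to0$. The ratio of $J$ to this bound tends to $(1+2\varphi+2\varphi^2)/(1+\varphi^2)=\varphi^2$.

*Without withdrawal.* Let $\kappa_i=0$, $c_i=1$, and $p_i=1-i/n$. If everyone submits in period 1 and stays open, agent $i$ pays $i$. If it does not submit in period 1, it cannot be answered before period $n$, and it needs an answer with probability $i/n$. It then pays at least $i$. The profile is an equilibrium with $J=n(n+1)/2$.

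If instead everyone searches first, the mean number of failures is $(n+1)/2$. Thus $V^{\rm nw}\le n^2/8+O(n)$, and the ratio tends to $4$. ∎

### B.6 Proof of Theorem 3

Use the first portfolio of Appendix B.5 with $Z=1$. Unrecoverable tasks need answers in distinct periods, so Jensen's inequality and (B.5) give

$$Y^2/2\le V^*\le(1+\delta)Y^2/2+O(H).$$

In every equilibrium of either game, the reluctant agent is answered in period 1. This costs it $1$, and anything else costs at least $2$.

*With withdrawal.* Appendix B.5 exhibits an equilibrium. In any equilibrium, each hopeful agent searches in period 1, because this costs $1/4$ and saves at least one period with probability $1-\delta$.

After a failure, submitting by period 2 and staying open minimizes the answer period on every sample path. A best reply must achieve the same answer period almost surely. With positive probability, all other searches succeed, so the agent must submit by period 2. Its question also cannot be on hold when it would otherwise be answered. The remaining questions are therefore answered consecutively in FCFS order.

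Suppose some hopeful agent postpones submission beyond period 1 with positive probability, and let $h$ be the last such agent. Conditional on postponing, it could instead submit in period 1. This raises its expected fee by $(1-\delta)\kappa_h$. It also overtakes all $H-h$ later agents, which lowers its expected delay by at least $\delta^2(H-h)=\kappa_h$. Hence $\kappa_h=0$, that is, $h=H$.

Every positive submission fee is therefore paid. These fees total $Y^2/2-O(H)$, and the expected delay is at least $Y^2/2$. Thus $J\ge Y^2-O(H)$.

*Without withdrawal.* Every pure strategy of a hopeful agent is weakly dominated by one of two plans: submit in period 1, or search in period 1 and submit in period 2 after a failure. In both, the question stays open. A mixed equilibrium of the resulting finite game is an equilibrium of the full game.

Now fix any equilibrium. Call a hopeful agent *hasty* if it submits without having searched, an event determined by its seed. Let $x$ be the expected number of hasty agents. Under the second plan, agent $h$ is preceded only by hasty agents and by unrecoverable agents of smaller index. Its equilibrium cost, conditional on almost any seed, is therefore at most

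$$u_h=2+\delta(\kappa_h+x+\delta h)\le2+\delta(x+Y).$$

Hasty agents are all answered in distinct periods, so their expected total cost is at least $x^2/2$. Thus $x^2/2\le x\,[2+\delta(x+Y)]$. Since $\delta\le1/4$, this gives $x\le8+4\delta Y$. Consequently,

$$J\le1+\sum_hu_h\le(1+9\delta)\frac{Y^2}2+O(H).$$

Choosing $\delta$ small and then $H$ large proves both parts. ∎

### B.7 Proofs for Appendix A

*Proof of Proposition A.1.* Let $r\ge2$, $n=r^2+r$, $a=w_i=1$, $b_i=\kappa_i=\eta=0$, and $p_i=1-n^{-2}$. Take $r^2$ *cheap* tasks with $(\alpha,c)=(1/2,1)$ and $r$ *expensive* tasks with $(\alpha,c)=(1,r^2/4)$.

Every search costs at least $1$, so $V_i=1$ and $V_{ij}=3$ for unresolved tasks in any state. With $u$ tasks unresolved, $\widehat V=u(u+1)/2$.

Under any first-period plan, at least $(r^2-1)/2$ cheap tasks remain in expectation. Suppose an expensive task is neither answered nor searched. Adding its search changes PCP's objective by at most $r^2/4-p_ir^2/2<0$. WLW's search caps permit this search, because here they exclude it only if $p_in^2\le c_i$. PCP therefore searches at least $r-1$ expensive tasks and pays $\Omega(r^3)$.

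Alternatively, answer the expensive tasks in periods $1,\dots,r$, and let each cheap task search up to $n$ times before asking. A cheap task makes at most $2+1/n$ searches in expectation. With probability at most $n^{-2}+2^{-n}$, it then waits at most $n$ more periods. Hence $V^*=O(r^2)$. ∎

*Proof of Proposition A.2.* Let $a=\alpha_i=c_i=1$ and $b_i=\eta=0$. Agent 1 has $w_1=1$, $p_1=1-n^{-1/2}$, and $\kappa_1=\sqrt n$. The others have weight $n^{-2}$ and $p_i=\kappa_i=0$. For them, submitting at once and staying open is always a best reply.

Let agent 1 best respond. It either pays $\sqrt n$ to submit in period 1, or waits until at least period $n$ with probability at least $n^{-1/2}$. Thus $J\ge\sqrt n$. A controller can let agent 1 search once and answer it next if the search fails. This policy does not use withdrawal and costs $O(1)$. ∎
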